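# HOW MANY ROWS MUST KELLEY'S CUTTING PLANE ALGORITHM RETAIN WHEN A VARIABLE IS BINARY?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kelley's algorithm is applied to convex programs with a linear objective, $d$ continuous variables and at most $L$ integer assignments. We study deterministic procedures that discard rows permanently, and only when this leaves the value of the current subproblem unchanged. For fixed $d\ge17$ and $L\ge2$, the number of rows that the best such procedure needs, in the worst case, to reduce the constraint violation to $\delta$ has exact order $\delta^{-\kappa}$, where $\kappa=\frac12\lfloor(d-3)/2\rfloor$. Thus, with one binary variable, no such procedure always converges with a bounded number of rows, however it breaks ties. For $d\le4$ a bounded number suffices.

---

Kelley's cutting plane algorithm [8] adds a row to its subproblem at every iteration. When the objective is strictly quasi-concave, the nonbinding rows can be discarded as one goes (Topkis [11], Eaves and Zangwill [4]). Murphy [10] replaced strictness by nondegeneracy conditions and exhibited a cycle caused by ties. In his procedures rows accumulate whenever the conditions fail.

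The question behind this work is whether subproblems of bounded size are enough. For continuous problems, bounded size was achieved by the exchange algorithm of Laurent and Carasso [9] and, for certain composite objectives, by Zhou, Gupta and Udell [13]. The question is most pressing when each subproblem is a mixed-integer program, as in the extended cutting plane method of Westerlund and Pettersson [12]. A positive answer looks likely there too. By the mixed-integer Helly theorem [1], [7], the value of a subproblem with $p$ integer and $d$ continuous variables is determined by at most $2^p(d+1)$ of its rows.

We show that the answer is negative for deterministic procedures that drop rows without changing the value of the subproblem. Theorem 1 gives such a procedure that reaches violation $\delta$ with $O(\delta^{-\kappa})$ rows, for fixed dimension and a fixed number of integer assignments. Theorem 2 shows that for $d\ge17$ none does better, even with one binary variable. We know of no earlier lower bound on the number of rows that grows with the accuracy and holds for every way of breaking ties.

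The lower bound spreads the trial points over a sphere, as does Nemirovski's example of slow convergence [6, Section XV.1]. That example relies on an unfavorable choice among tied solutions. Ours leaves this choice to the procedure and steers it by means of the binary variable. The upper bound uses a packing device of Dudley [3] and Bronshtein and Ivanov [2], and nested restarts like those in the finite injury arguments of recursion theory.

The problem is

$$\text{maximize } c\cdot x\quad\text{subject to}\quad G(x)\le0,\qquad x=(z,y)\in X=P\cap(\mathbb Z^p\times\mathbb R^d). \tag{1}$$

Here $P$ is a polytope on which $|y|\le1$, the function $G$ is convex with Lipschitz constant 1, and (1) is feasible. Norms are Euclidean unless marked. Several constraints are handled by letting $G$ be their maximum. Fixing $z$ divides $X$ into convex *layers* $X_1,\dots,X_L$, with integer parts $z_1,\dots,z_L$. Throughout, $d\ge1$, $0<\delta\le1$, and

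$$k=\lfloor (d-1)/2\rfloor,\qquad \kappa=\max\{0,(k-1)/2\}. \tag{2}$$

Constants implied by $O(\cdot)$ below depend only on $d$.

## Definition of a Row Dropping Procedure

A *row* is an affine function $\ell$, standing for the constraint $\ell(x)\le0$. At iteration $t$ we hold a finite set $R_t$ of rows, with $R_1=\emptyset$. The *trial point* $x_t$ is an optimal solution of the subproblem

$$\text{maximize } c\cdot x\quad\text{subject to}\quad x\in X,\quad \ell(x)\le0\ \text{ for }\ell\in R_t. \tag{3}$$

We are then given $G(x_t)$ and a subgradient $G'(x_t)$, and we form the *cut*

$$\ell_t(x)=G(x_t)+G'(x_t)\cdot(x-x_t). \tag{4}$$

Rows are identified by the iteration that made them. Since $\ell_t\le G$, the value of (3) is at least the value of (1).

**Definition 1** A *row dropping procedure* chooses $x_t$ among the optimal solutions of (3), and a subset $R_t'\subseteq R_t$ for which (3) has the same optimal value. It then sets $R_{t+1}=R_t'\cup\{\ell_t\}$. It is *deterministic* if its choices are functions of $P$, $c$, $\delta$ and the values and cuts seen so far.

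We shall select rows by the following standard fact.

**Lemma 1** Let $C$ be a nonempty convex subset of a layer, and suppose that every point of $C$ violates one of finitely many rows. Then at most $d+1$ of these rows have the same property, and some convex combination of them is nonnegative on $C$.

Proof: The first assertion is Helly's theorem in $\mathbb R^d$. The image of $C$ under the selected rows is convex and misses the nonpositive orthant. A separating hyperplane supplies the weights. ∎

## The Algorithm

Write $x\succ x'$ if $(c\cdot x,z,y)$ is lexicographically larger than $(c\cdot x',z',y')$. Let $x_t$ be the largest feasible point of (3), and stop if $G(x_t)\le\delta$.

The sets $\{x\in X_i:x\succ x_t\}$ are convex. By Lemma 1, at most $L(d+1)$ rows of $R_t$ exclude all of them. We retain these rows and the *marked* rows described below, and add $\ell_t$. This conforms to Definition 1, and

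$$x_1\succ x_2\succ x_3\succ\cdots. \tag{5}$$

Let $\hat c$ be the unit vector along the $y$-part of $c$, or the first coordinate vector if that part is zero. By (5), $\hat c\cdot y_t$ is nonincreasing along the trial points in any one layer.

A *frame* is a list $A=(A_1,\dots,A_L)$ of affine subspaces of $\mathbb R^d$, possibly empty, on each of which $\hat c\cdot y$ is constant. A point $(z_j,y)$ is *within $\varepsilon$ of the frame* if $\operatorname{dist}(y,A_j)\le\varepsilon$.

Rows are marked by a chain of *monitors*, each with a frame and a tolerance. A monitor tries to confine the trial points to a smaller frame, which it hands to its child. When a monitor is replaced, its marks and those of its descendants are erased. A new monitor starts work at the next iteration. Put

$$\varphi=\delta/40,\qquad \varepsilon_0=\varphi\,\bigl(\varphi/(d+3)\bigr)^{Ld}. \tag{6}$$

The top monitor has tolerance $\varepsilon_0$, and at first all its $A_j$ are empty. If $x_t=(z_j,y_t)$ is within $\varepsilon_0$ of its frame, it receives iteration $t$. Otherwise we reset $A_j=\{y:\hat c\cdot y=\hat c\cdot y_t\}$ and replace the top monitor by a new one with this frame.

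Now consider a monitor with frame $A$ and tolerance $\varepsilon$. If every $A_j$ is empty, it is *idle* and has no child. Otherwise it fixes an index $i$ for which $\dim A_i$ is largest. Let $U_j$ be the direction space of $A_j$. A cut is *flat* for this monitor if the projection of its $y$-gradient onto $U_i$ has length at most $\varphi$.

The child has tolerance $(d+3)\varepsilon/\varphi$. Its frame is $A$ with $A_i$ replaced by a smaller subspace $A_i'$. The monitor works in *epochs*. Each epoch, including the first, starts with no certificate and with a new child for which $A_i'=\emptyset$. On receiving iteration $t$, the monitor applies the first of these rules that fits.

**Rule 1** If $\ell_t$ is flat, mark it, release the marks of the certificate, and start a new epoch with iteration $t+1$.

**Rule 2** Suppose that $x_t\in X_i$, and that there is no certificate or the certificate is less than $-\varepsilon$ at $x_t$. Call a row *young* if it was made in the present epoch, and *old* otherwise. Put

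$$C=\{x\in X_i:\ x\succeq x_t,\ \ \ell(x)\le0\text{ for all old }\ell\in R_t\}. \tag{7}$$

Every point of $C$ violates a young row of $R_t\cup\{\ell_t\}$. Lemma 1 gives a convex combination of at most $d+1$ such rows that is nonnegative on $C$. This combination becomes the *certificate*, and its rows are marked in place of those of the former certificate. Let $\ell^*$ be its row of largest weight. Replace the child by one with

$$A_i'=\{y\in A_i:\ell^*(z_i,y)=0\}. \tag{8}$$

**Rule 3** In all other cases, pass iteration $t$ to the child.

An iteration that does not reach a monitor causes it to be replaced. Hence a monitor receives consecutive iterations, and no young row is flat. In particular, (8) lowers the dimension by one. The quantity $\sum_j(\dim A_j+1)$, where $\dim\emptyset=-1$, is at most $Ld$ and decreases along the chain. So at most $Ld$ monitors are not idle, and all tolerances are at most $\varphi$.

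For a flat cut made in layer $j$, let $\gamma$ be the result of projecting its $y$-gradient onto $U_i^\perp$ and then onto $U_j$. The vector $\gamma$ lies in $E_j$, the orthogonal complement of $U_i\cap U_j$ in $U_j$. Now $\dim E_j\le\dim U_j\le\dim U_i$. Since $U_i+U_j\subseteq\hat c^\perp$, we also have $\dim E_j\le d-1-\dim U_i$. Therefore

$$\dim E_j\le k. \tag{9}$$

When $k\le1$ we economize in Rule 1. Regard $\gamma$ as a real number. Among the flat cuts made in each layer, keep marks only on the latest with $\gamma\ge0$ and the latest with $\gamma<0$.

Besides the rows and their ages, the algorithm stores only the frames, epochs and certificates.

## Convergence Using Rules 1, 2 and 3

**Lemma 2** Every trial point received by a monitor is within its tolerance of its frame.

Proof: This holds for the top monitor. Suppose it holds for a monitor that passes $x_t$ to its child. Only the case $x_t\in X_i$ needs attention.

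In that case the certificate is at least $-\varepsilon$ at $x_t$. Its rows are marked, so each is nonpositive there. Hence $|\ell^*(x_t)|\le(d+1)\varepsilon$, and $|\ell^*|\le(d+2)\varepsilon$ at the projection of $y_t$ onto $A_i$. Since $\ell^*$ is not flat,

$$\operatorname{dist}(y_t,A_i')\le\varepsilon+(d+2)\varepsilon/\varphi\le(d+3)\varepsilon/\varphi.\qquad∎$$

**Lemma 3** Let $k\ge2$. Suppose that a finite sequence of vectors $\xi_a,\gamma_a$ in the unit ball of $\mathbb R^k$ and numbers $\delta_a>\delta$ satisfies, for all $a<b$,

$$\gamma_a\cdot(\xi_a-\xi_b)\ge0.9\,\delta_a,\qquad \gamma_b\cdot(\xi_a-\xi_b)\le\delta_a-\delta_b+0.1\,\delta. \tag{10}$$

Then the sequence has $O(\delta^{-(k-1)/2})$ terms.

Proof: Omit the last term. The others have $|\gamma_a|\ge0.45\,\delta_a$. Divide them into classes by the conditions

$$\Delta\le\delta_a<1.1\Delta,\qquad \Gamma/2<|\gamma_a|\le\Gamma,$$

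where $\Delta=1.1^m\delta$ and $\Gamma=2^{-l}$ for integers $m,l\ge0$. Fix a nonempty class, and put $\theta=\Delta/\Gamma<3$ and $\nu_a=\gamma_a/|\gamma_a|$. For $a<b$ in the class,

$$\nu_a\cdot(\xi_a-\xi_b)\ge0.9\,\theta,\qquad \nu_b\cdot(\xi_a-\xi_b)\le0.4\,\theta. \tag{11}$$

The points $\zeta_a=\xi_a+\nu_a$ therefore satisfy

$$|\zeta_a-\zeta_b|^2\ge4(\nu_a-\nu_b)\cdot(\xi_a-\xi_b)\ge2\theta.$$

Let $K$ be the convex hull of the $\xi_a$ in the class. By (11), $\nu_a\cdot(\xi-\xi_a)\le0.4\theta$ on $K$, so $1-0.4\theta\le\operatorname{dist}(\zeta_a,K)\le1$. The open balls of radius $\sqrt{\theta/2}$ about the $\zeta_a$ are thus disjoint and lie in

$$\{\zeta:\ |\operatorname{dist}(\zeta,K)-1|\le2\sqrt\theta\}.$$

This set has volume $O(\sqrt\theta)$ by Steiner's formula, because $K$ lies in the unit ball. The class thus has $O((\Gamma/\Delta)^{(k-1)/2})$ members. Summing the geometric series in $m$ and $l$ gives the result. ∎

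**Lemma 4** A monitor applies Rule 1 only finitely often. At any time it has marks on $O(\delta^{-\kappa})$ flat cuts from each layer.

Proof: Number the flat cuts that the monitor receives from layer $j$ in their order of appearance. Let $y_a$, $g_a$ and $\delta_a>\delta$ be the continuous parts of the trial points, the $y$-gradients and the values of $G$. Let $\xi_a$ be the projection of $y_a$ onto $E_j$.

By Lemma 2, the component of $y_b-y_a$ orthogonal to $U_j$ has length at most $2\varepsilon$. Together with flatness, this gives for all $a,b$

$$|g_a\cdot(y_b-y_a)-\gamma_a\cdot(\xi_b-\xi_a)|\le2\varphi+2\varepsilon\le0.1\,\delta. \tag{12}$$

If cut $a$ is still marked when trial point $b$ is computed, then $\delta_a+g_a\cdot(y_b-y_a)\le0$. This yields the first inequality of (10). The subgradient inequality $\delta_b+g_b\cdot(y_a-y_b)\le\delta_a$ yields the second.

For $k\ge2$, apply (9) and Lemma 3. For $k\le1$, only two cuts per layer are marked. The first inequality of (10) holds for successive cuts of the same sign. Along them $\xi_a$ moves monotonically by at least $0.9\delta$ each time, so they are finite in number. ∎

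**Theorem 1** The algorithm finds a trial point with $G(x_t)\le\delta$ after finitely many iterations. Every subproblem has $O(L^2\delta^{-\kappa})$ rows. For $d\le4$ this bound is independent of $\delta$.

Proof: Each of at most $Ld$ monitors marks at most $d+1$ certificate rows and $O(L\delta^{-\kappa})$ flat cuts. At most $L(d+1)+1$ other rows are present. This proves the bound.

Suppose the algorithm never stops. Since $\hat c\cdot y_t$ is bounded and monotone in each layer, the top monitor is replaced only finitely often. Among the monitors that are never replaced, take the deepest. By Lemma 2 it is not idle, and by Lemma 4 it has a last epoch.

The set (7) contains every trial point in $X_i$ of the present epoch so far. Indeed, these points are $\succeq x_t$ by (5), and the old rows of $R_t$ have been held throughout the epoch. So a certificate is nonnegative at every point of the epoch at which Rule 2 has been applied.

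The certificate has Lipschitz constant 1 and is below $-\varepsilon$ at the next such point. These points are therefore more than $\varepsilon$ apart, and Rule 2 is applied finitely often in the last epoch. After that the child is never replaced, a contradiction. ∎

Instead of stopping, we may halve $\delta$ and continue with new monitors. Every cluster point of the trial points at which this happens is optimal in (1).

If $L=1$, then $E_j=\{0\}$, and (10) leaves room for only one flat cut per monitor. The bound is then independent of $\delta$ in every dimension. All growth in the number of rows thus comes from cuts that are made in one layer and are flat in another. We now show that this growth cannot be avoided.

## Construction of Tours

In our example, a cut made in one layer acts on the other as a slightly tilted roof. The tilt selects the next trial point from a set of sites on a sphere. The site must be one whose cut the procedure does not hold.

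The procedure may also hold old roofs, and later trial points must pass beneath them. To travel a distance $r$ from a site, the objective must therefore fall in proportion to $r^2$. Yet its total fall must be finite. This section builds walks that meet both demands.

Fix an integer $D\ge7$; later $D=k-1$. A *site* is a point of $\mathbb Z^D$. A *cube of side $n$* is an integer translate of $\{0,\dots,n-1\}^D$.

**Definition 2** A *schedule* is a finite or infinite sequence of steps $(s_j,e_j)$, with sites satisfying $s_{2m-1}=s_{2m}$ and with weights $e_j>0$, such that whenever $j-i$ is positive and even,

$$\tfrac54\,\omega_{ij}\,e_i\le e_i+\dots+e_{j-1},\qquad \omega_{ij}=\max\{|s_i-s_j|^2,\ 1+|s_i-s_{j-2}|^2\}. \tag{13}$$

A *tour of reach $Q\ge1$* is a schedule with $2T$ steps, $T$ distinct sites, $e_1=1$, and

$$Qe_i\le e_i+\dots+e_{2T}\quad(i<2T),\qquad Qe_{2T}\le\tfrac12. \tag{14}$$

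Its *mass* is $\Lambda=e_1+\dots+e_{2T}$.

Every weight of a tour is at most $\Lambda/Q$. In a cube of side $n$ we have $\omega_{ij}\le Dn^2$.

**Lemma 5** Take a finite or infinite list of tours of reach $Q\ge2Dn^2$ in a cube of side $n$. Multiply the weights of the $b$-th tour by $\alpha_b>0$, where $\alpha_{b+1}\ge\alpha_b/2$. Then the concatenation is a schedule.

Proof: We need only check (13) for $i$ in tour $b$ and $j$ in a later tour. It suffices that the right side be at least $Qe_i$. If $i$ is not the last step of its tour, this is (14). If it is, then $j$ is even, so the sum includes the first weight of tour $b+1$. That weight is at least $\alpha_b/2\ge Qe_i$. ∎

**Lemma 6** Let $n\ge2$ be a power of 2, let $Q\ge8Dn^2$, and suppose that

$$32n^3-1\ge(Q+1)\ln\bigl(2Q(Q+1)\bigr). \tag{15}$$

Then a cube of side $n$ contains a tour of reach $Q$ and mass $Q+1$, whose weights depend only on $n$ and $Q$.

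Proof: The Hilbert ordering of $\{0,\dots,n-1\}^3$ moves by unit steps, and each aligned block of $8^r$ consecutive points fills a dyadic cube of side $2^r$ (see [5] for estimates of the kind that follows). Suppose two points have indices differing by $l$, where $8^{r-1}<l\le8^r$. They lie in equal or face-adjacent cubes of side $2^r$, so their squared distance is at most $6\cdot4^r$. For $r\ge2$ this is at most $12l$. Thus the squared distance is always at most $\min\{l^2,12l\}$.

At each point of the Hilbert ordering, traverse $\{0,1\}^4$ along a Hamiltonian path, alternately forward and backward. This gives a path of $T=16n^3$ distinct sites in $\mathbb Z^7\subseteq\mathbb Z^D$, with unit steps.

Sites $m$ apart on this path have squared distance at most $m$. To see this, let their Hilbert indices differ by $l$. If $l\le1$, every coordinate differs by at most 1, and the assertion is clear. If $l\ge2$, then

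$$m\ge16l-15\ge4+\min\{l^2,12l\}.$$

List each site twice. Put $q=Q/(Q+1)$ and $e_j=q^{j-1}$, except that $e_{2T}=(Q+1)q^{2T-1}$. For $i<2T$ the sum in (14) equals $(Q+1)e_i$, and (15) gives $Qe_{2T}\le\frac12$.

If $j-i=2m$, then $\omega=\omega_{ij}$ is an integer not exceeding $\min\{m,Dn^2\}$. The first $2\omega$ terms on the right of (13) have sum at least $2\omega q^{2\omega}e_i\ge\frac32\omega e_i$. ∎

**Lemma 7** Let $\rho\ge1$. Suppose a cube of side $n$ contains $B$ disjoint tours with the same weights, of reach $Q\ge2Dn^2$ and mass $\Lambda$, where

$$B\ge1+(\rho+1)\ln(4\rho^2Q\Lambda). \tag{16}$$

Then their sites carry a tour of reach $\rho Q$ and mass $(\rho+1)\Lambda$, whose weights do not depend on the sites.

Proof: Put $q=\rho/(\rho+1)$ and concatenate the tours with $\alpha_b=q^{b-1}$. This is a schedule by Lemma 5. Increase the final weight, which does not occur in (13), by

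$$\tau=\Lambda\sum_{b>B}q^{b-1}=\rho\Lambda q^{B-1}.$$

The mass is now $(\rho+1)\Lambda$. Any other step of tour $b$ has weight at most $\alpha_b\Lambda/Q$, and the weights after it total at least $\rho\alpha_b\Lambda$. The final weight is at most $2\tau$, and $2\tau\rho Q\le\frac12$ by (16). This proves (14). ∎

**Lemma 8** There are $c_0>0$ and $n_*$, depending only on $D$, with the following property. For each $n\ge n_*$ there is a sequence of weights such that, whenever fewer than $c_0n^D$ sites of a cube of side $n$ are forbidden, the cube contains a tour of reach $2Dn^2$ with these weights and no forbidden site.

Proof: Put

$$n_r=2^{r(r-1)/2},\qquad Q_r=2Dn_{r+1}^2,\qquad \rho_r=Q_{r+1}/Q_r=4^{r+1},$$

$$B_r=1+\lceil(\rho_r+1)\ln(4\rho_r^2Q_r^3)\rceil.$$

A cube of side $n_{r+1}$ splits into $N_r=2^{rD}$ cubes of side $n_r$, while $B_r=O(r^24^r)$. Choose $r_0$ so large that Lemma 6 applies to $n_{r_0}$ and $Q_{r_0}$, and that $\sum_{r\ge r_0}B_r/N_r\le\frac12$. Put $n_*=n_{r_0}$. Define $F_{r_0}=1$ and $F_{r+1}=(N_r-B_r)F_r$. Then

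$$F_r\ge\tfrac12(n_r/n_*)^D.$$

We claim that a cube of side $n_r$ with fewer than $F_r$ forbidden sites contains a tour that avoids them, with reach $Q_r$, mass at most $Q_r^2$, and weights depending only on $r$.

For $r=r_0$ this is Lemma 6. In a cube of side $n_{r+1}$ with fewer than $F_{r+1}$ forbidden sites, at least $B_r$ subcubes have fewer than $F_r$. Lemma 7 joins tours from $B_r$ of them. The new mass is at most $(\rho_r+1)Q_r^2\le Q_{r+1}^2$, which proves the claim.

Finally, let $n_r\le n<n_{r+1}$. A cube of side $n$ contains at least $(n/(2n_r))^D$ disjoint cubes of side $n_r$. With $c_0=\frac12(2n_*)^{-D}$, one of them has fewer than $F_r$ forbidden sites. Its tour has reach $Q_r\ge2Dn^2$. ∎

## Proof of Nonconvergence with Fewer Rows

Let $d\ge17$, so that $D=k-1\ge7$. The variables are $z\in\{0,1\}$, $u,v\in\mathbb R^k$ and $w\in\mathbb R$. If $d$ is even, one further variable is fixed at zero. The objective is $w$. We restore the normalization of (1) at the end.

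Let $\beta>0$ be sufficiently small in terms of $d$. Put $\sigma=\sqrt{2.1\beta}$ and $n=\lfloor1/(5\sigma\sqrt D)\rfloor$. Map the sites $s\in\{0,\dots,n-1\}^D$ to the unit sphere of $\mathbb R^k$ by

$$a(s)=\bigl(\sigma s,\sqrt{1-\sigma^2|s|^2}\bigr).$$

Since $\sigma|s|\le\frac15$, squared distances are multiplied by a factor between $\sigma^2$ and $\frac{25}{24}\sigma^2$. Hence

$$1.05\,\beta|s-s'|^2\le1-a(s)\cdot a(s')\le1.1\,\beta|s-s'|^2. \tag{17}$$

Concatenate infinitely many tours from Lemma 8, halving the scale each time. By Lemma 5 this is a schedule. Its weights are known in advance, and its sites will be chosen in the proof of Theorem 2. Scale the weights to have sum $\beta^3/2$. Put $w_0=\beta^3$ and, for $j\ge1$,

$$a_j=a(s_j),\qquad w_j=\sum_{i\ge j}e_i,\qquad \eta_j=1.1\,e_j/\beta\le\beta^2.$$

Define the affine functions

$$f_j(\xi)=w_j+\eta_j(a_j\cdot\xi-1),\qquad \psi_j(w)=w+w^2-(w-w_j)(w-w_{j-1}). \tag{18}$$

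The function $f_j$ is the $j$-th roof. The slope of $\psi_j$ is $\mu_j=1+w_j+w_{j-1}$, which lies in $[1,2]$. Also $|\psi_j(w)|\le\beta/20$ for $0\le w\le w_0$.

The polytope $P$ is given by

$$0\le z\le1,\qquad |u|_\infty\le1-z,\qquad |v|_\infty\le z,\qquad -1\le w\le w_0, \tag{19}$$

$$w\le(1-z)(w_1-\eta_1)+\eta_1a_1\cdot u+zw_2. \tag{20}$$

Write $\xi=u+v$. Then $\xi=u$ when $z=0$, and $\xi=v$ when $z=1$. The *layer of step $j$* is $z=0$ for odd $j$ and $z=1$ for even $j$. Inequality (20) reads $w\le f_1(\xi)$ when $z=0$ and $w\le w_2$ when $z=1$. We refer to it as $h_0$. It is always present.

For odd $j$, let

$$h_j=a_j\cdot u+\mu_jw-(1-z)(1-\beta+w_jw_{j-1})-\mu_j\bigl[z(w_{j+1}-\eta_{j+1})+\eta_{j+1}a_{j+1}\cdot v\bigr].$$

For even $j\ge2$, interchange $u$ with $v$ and $z$ with $1-z$. In both cases,

$$h_j=\begin{cases}a_j\cdot\xi-1+\beta+\psi_j(w)&\text{in the layer of step }j,\\ \mu_j\bigl(w-f_{j+1}(\xi)\bigr)&\text{in the other layer.}\end{cases} \tag{21}$$

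Let $G$ be the maximum of the four convex functions

$$G_1=41(|u|-1),\quad G_2=41(|v|-1),\quad G_3=\sup_{j\ge1}h_j,\quad G_4=\beta(2w+1)/4. \tag{22}$$

Each has Lipschitz constant at most 41. In either layer, $G<0$ at $\xi=0$, $w=-1$. Every feasible point has $w\le-\frac12$.

As in [10], a cut is obtained by linearizing one of the functions that attain the maximum. Cuts from $G_1$ and $G_2$ are called *outer*. They hold at every point of $X$ with $|\xi|\le1$.

**Lemma 9** Let $j\ge1$. In the layer of step $j$:

(a) The point $\xi=a_j$, $w=w_j$ lies in $X$ and satisfies all outer cuts. It satisfies every $h_i$ with $1\le i<j$, unless $j-i$ is even and $s_i=s_j$.

(b) If $j\ge2$, some point of $X$ with $w=w_j$ satisfies all outer cuts and all of $h_1,\dots,h_j$ except possibly $h_{j-1}$.

(c) Every point of $X$ that satisfies $h_{j-1}$ and $h_j$ has $w<w_{j+1}$.

Proof: (a) Let $j-i$ be positive and even. By (17) and (13),

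$$f_i(a_j)-w_j\ge e_i+\dots+e_{j-1}-1.21\,e_i|s_i-s_j|^2\ge0.$$

Also $f_j(a_j)=w_j$. This accounts for (20) and for the rows whose parity is opposite to that of $j$. A row of the same parity with a different site has value at most $-1.05\beta+\beta+\beta/20=0$.

(b) For $j=2$ take $\xi=0$. For $j\ge3$ take $\xi=(1-1.05\beta)a_{j-2}$. All rows with the parity of $j$ hold, because $|\xi|\le1-1.05\beta$. If $j-i$ is positive and even, then

$$1-a_i\cdot\xi\le1.1\,\beta\,(1+|s_i-s_{j-2}|^2),$$

so $f_i(\xi)\ge w_j$ by (13).

(c) We may assume $w\ge0$. Then $h_j$ gives $a_j\cdot\xi-1\le-0.95\beta$, and $h_{j-1}$ gives

$$w\le f_j(\xi)\le w_j-1.045\,e_j<w_{j+1}.\qquad∎$$

**Lemma 10** Let $x\in X$ lie in the layer of step $j$, with $w_j\le w\le w_{j-1}$ and $a_j\cdot\xi\ge1$. Then

$$G(x)=\max\{41(|\xi|-1),\ h_j(x)\}\ge\beta. \tag{23}$$

Any function in (22) that attains the maximum is differentiable at $x$, and its linearization is an outer cut or $h_j$.

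Proof: Since $\psi_j(w)\ge w+w^2\ge0$, we have $h_j(x)\ge\beta$. A row $h_i$ of the opposite parity has value at most $2(\beta^3+\beta^2(1+\sqrt k))\le\beta/2$. Also $G_4(x)\le\beta/2$. One of $G_1,G_2$ equals $-41$. The other equals $41(|\xi|-1)$ and is differentiable, as $|\xi|\ge1$.

It remains to examine the rows $h_i$ with the parity of $j$. Put $\lambda=|\xi|-1$. If $\lambda\ge\beta/20$, all these rows are at most $\lambda+1.05\beta<41\lambda$, and the cut is outer.

Suppose $\lambda<\beta/20$. Then $|\xi-a_j|^2\le|\xi|^2-1\le\beta/8$. If $s_i\ne s_j$, then $|a_i-a_j|^2\ge2\beta$, so $|\xi-a_j|\le|a_i-a_j|/4$. Hence

$$(a_i-a_j)\cdot\xi=-\tfrac12|a_i-a_j|^2+(a_i-a_j)\cdot(\xi-a_j)\le-\beta/2,$$

and $h_i(x)\le h_j(x)-0.4\beta$. If $s_i=s_j$ and $i\ne j$, then $|i-j|\ge2$, and (18) gives

$$h_j(x)-h_i(x)\ge(w-w_i)(w-w_{i-1}).$$

The right side is at least $e_j^2$ for $i>j$, and at least $e_{j-2}^2$ for $i<j$. So $h_j$ exceeds all other $h_i$ at $x$ by a fixed positive amount. They have a common Lipschitz constant, and therefore $G_3=h_j$ near $x$. ∎

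**Theorem 2** Let $d\ge17$. There is $c_d>0$ such that, for every sufficiently small $\delta$ and every deterministic row dropping procedure, some problem (1) with one binary variable and $d$ continuous variables has the following property. As long as no subproblem has had more than $c_d\delta^{-\kappa}$ rows, every trial point satisfies $G(x_t)>\delta$, and its objective value exceeds the optimum by at least $\frac12$.

In this problem the objective takes values in $[-1,1]$ on $X$, and each layer contains a strictly feasible point. The cuts in question are linearizations of most violated constraints at points where these are differentiable.

Proof: We run the procedure on (19), (20) and (22), choosing the sites as we go, for as long as every subproblem has fewer than $c_0n^D$ rows. A subproblem belongs to *phase $J$* if the cuts made before it are $h_1,\dots,h_J$, once each, together with outer cuts.

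Let each tour have $2T$ steps. The first tour is chosen arbitrarily, and this fixes $P$. Tour $m+1$ is chosen at the start of phase $2Tm-1$. Using Lemma 8, we make it avoid the sites of all rows $h_i$ in the subproblem at that moment. These include the site of the newly added $h_{2Tm-1}$, which is also the site of $h_{2Tm}$.

Thus in phase $J$ the steps up to $J+2$ are known, and so is $h_{J+1}$. The sites within a tour are distinct. Hence, once step $j$ has been chosen, no subproblem in the current or a later phase contains a row covered by the exception in Lemma 9(a).

We prove by induction that every subproblem belongs to some phase $J$, and that for $J\ge1$

$$\text{it contains }h_{J-1}\text{ and }h_J,\text{ and its value is less than }w_J. \tag{24}$$

The first subproblem belongs to phase 0. Consider a subproblem in phase $J$ for which the assertion holds.

By Lemma 9(a), its value is at least $w_{J+1}$. In the layer of step $J$, all its feasible points have $w<w_{J+1}$. This follows from Lemma 9(c) if $J\ge1$ and from (20) if $J=0$. So every optimal solution lies in the layer of step $J+1$ and has $w_{J+1}\le w\le w_J$. It satisfies $h_J$, which forces $a_{J+1}\cdot\xi\ge1$.

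Lemma 10 now shows that $G(x_t)\ge\beta$, and that the new cut is outer or is $h_{J+1}$. Neither the value nor the cut depends on sites not yet chosen.

Let $J\ge1$. The retained set $R_t'$ gives the same value as $R_t$, which is less than $w_J$. It must contain $h_J$, for otherwise the point of Lemma 9(a) with $j=J$ would be feasible. If $J\ge2$, it must also contain $h_{J-1}$, by Lemma 9(b).

If the new cut is outer, the phase is unchanged and (24) persists. If it is $h_{J+1}$, the next subproblem contains $h_J$ and $h_{J+1}$, and also $h_{J-1}$ when $J\ge1$. By Lemma 9(c), and by (20) when $J=0$, its feasible points in both layers have $w<w_{J+1}$. This is (24) for phase $J+1$, and the induction is complete.

If only finitely many tours are chosen during the run, choose the rest arbitrarily. The resulting function $G$ returns exactly the values and cuts used above. Since the procedure is deterministic, it repeats the same run on this fixed problem. All these trial points have $G\ge\beta$ and $w>0$, while the optimum is at most $-\frac12$.

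Finally, divide the continuous variables by $\sqrt{k+1}$ and divide $G$ by $41\sqrt{k+1}$, keeping the objective values unchanged. This gives the normalization of (1), and it is the rescaled problem that we present to the procedure. Take $\beta=82\sqrt{k+1}\,\delta$. The violations are then at least $2\delta$, and $c_0n^D$ has order $\delta^{-D/2}=\delta^{-\kappa}$. ∎

Theorems 1 and 2 together give the exact order $\delta^{-\kappa}$ for fixed $d\ge17$ and problems with at most $L$ layers, where $L\ge2$ is fixed. For $5\le d\le16$ we have proved only the upper bound.

## The Role of the Hypotheses

The obstruction disappears if the objective $f$ is continuous and strictly quasi-concave, because the argument of [4] and [11] then applies in each layer. Retain, for every layer, at most $d+1$ rows that determine its optimum $\bar x_t$ or show it to be empty.

In a layer that stays nonempty, $f(\bar x_t)$ is nonincreasing. The midpoint of $\bar x_t$ and $\bar x_{t+1}$ satisfies the retained rows, so its value is at most $f(\bar x_t)$. Compactness and strictness give $|\bar x_{t+1}-\bar x_t|\to0$. When $x_t=\bar x_t$, the new cut gives $G(x_t)\le|\bar x_{t+1}-\bar x_t|$. So a bounded number of rows suffices with strictness, while Theorem 2 shows that it need not suffice without it.

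Determinism was used only to fix $G$ after the run. Suppose instead that the subgradient may be selected adversarially, with knowledge of the rows held. Replace $\psi_j(w)$ by $w$ and $\mu_j$ by 1 in (21). Let $G_3$ be the supremum of the resulting rows over all $j$ and all choices of the two sites involved. This function is fixed in advance, and the proof of Lemma 10 shows that $h_j$ is an admissible cut whenever $G_3$ attains the maximum. The same lower bound then holds for randomized procedures, and for procedures that know $G$.

Theorem 2 does not cover algorithms that let the value of the subproblem rise, recall dropped rows, or alter the cuts. The last restriction is necessary. By rounding, each cut $\ell_t$ can be replaced by a row $\tilde\ell_t$ from a finite list, with $\ell_t-\delta\le\tilde\ell_t\le\ell_t$ on $X$. This row still excludes $x_t$ when $G(x_t)>\delta$. Only finitely many subproblems are then possible, so (5) gives termination with $L(d+1)+1$ rows and no marks.

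## References

(1) Averkov, G. and Weismantel, R., "Transversal Numbers over Subsets of Linear Spaces," Advances in Geometry, Vol. 12 (2012), pp. 19-28.

(2) Bronshtein, E. M. and Ivanov, L. D., "The Approximation of Convex Sets by Polyhedra," Siberian Mathematical Journal, Vol. 16 (1975), pp. 852-853.

(3) Dudley, R. M.,"Metric Entropy of Some Classes of Sets with Differentiable Boundaries," Journal of Approximation Theory, Vol. 10 (1974), pp. 227-236.

(4) Eaves, B. C. and Zangwill, W. I., "Generalized Cutting Plane Algorithms," SIAM Journal on Control, Vol. 9 (1971), pp. 529-542.

(5) Gotsman, C. and Lindenbaum, M., "On the Metric Properties of Discrete Space-Filling Curves," IEEE Transactions on Image Processing, Vol. 5 (1996), pp. 794-797.

(6) Hiriart-Urruty, J.-B. and Lemaréchal, C., Convex Analysis and Minimization Algorithms II, Springer, Berlin, 1993.

(7) Hoffman, A. J., "Binding Constraints and Helly Numbers," Annals of the New York Academy of Sciences, Vol. 319 (1979), pp. 284-288.

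(8) Kelley, J. E., Jr., "The Cutting-Plane Method for Solving Convex Programs," Journal of the Society for Industrial and Applied Mathematics, Vol. 8 (1960), pp. 703-712.

(9) Laurent, P. J. and Carasso, C., "An Algorithm of Successive Minimization in Convex Programming," RAIRO Analyse Numérique, Vol. 12 (1978), pp. 377-400.

(10) Murphy, F. H., "Row Dropping Procedures for Cutting Plane Algorithms," Discussion Paper No. 16, Graduate School of Management, Northwestern University, 1972.

(11) Topkis, D. M., "Cutting-Plane Methods without Nested Constraint Sets," Operations Research, Vol. 18 (1970), pp. 404-413.

(12) Westerlund, T. and Pettersson, F., "An Extended Cutting Plane Method for Solving Convex MINLP Problems," Computers and Chemical Engineering, Vol. 19, Supplement (1995), pp. 131-136.

(13) Zhou, S., Gupta, S. and Udell, M., "Limited Memory Kelley's Method Converges for Composite Convex and Submodular Objectives," Advances in Neural Information Processing Systems, Vol. 31 (2018); arXiv:1807.07531.
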